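# Distilling a teacher of Baire class $k$ takes $\Theta(\log k)$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PAC-distillation the teacher is known completely, and samples serve only to locate the input distribution. Boix-Adserà [Boi24] showed that on a countable input space, if distillation to arbitrary accuracy is possible at all, then $O(\log(1/\delta)/\epsilon)$ samples suffice. We ask what replaces this bound on spaces such as $\mathbb R^d$.

The answer depends on the number $k$ of nested pointwise limits needed to obtain the teacher from the students. (1) For every countable student class that separates points and is closed under Boolean operations, such as decision trees, each Borel teacher has sample complexity $\Theta(\log(k/\delta)/\epsilon)$. If $k$ is infinite, no sample size suffices. (2) Without Boolean closure, the worst case rises to $\Theta((k+\log(1/\delta))/\epsilon)$, and there are perfectly distillable teachers with arbitrarily bad dependence on $\epsilon$. (3) We characterize the bounded real-valued teachers that can be perfectly distilled into ReLU networks.

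## 1 Introduction

Distillation replaces a teacher $f$ by a student $g$ from a simpler class $\mathcal G$. In the PAC-distillation framework of [Boi24], the algorithm receives $f$ itself, together with unlabeled samples from an unknown distribution $\mathcal D$. With probability $1-\delta$, its student must have error at most $\epsilon$ under $\mathcal D$. Distillation is *perfect* if this is achievable for all $\epsilon,\delta>0$ with a sample size independent of $\mathcal D$.

On countable input spaces, perfect distillation never needs more than $\lceil\ln(1/\delta)/\epsilon\rceil$ samples [Boi24, Theorem 5.5]. One enumerates the inputs and fits the teacher on an initial segment containing the sample. This argument is unavailable on $\mathbb R^d$. Good students still exist there, since decision trees approximate every Borel classifier under every distribution. The difficulty is to select one without knowing $\mathcal D$. This raises two questions:

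1. *Which teachers on an uncountable input space can be perfectly distilled?*
2. *What property of a fully known teacher determines the amount of data required?*

### 1.1 Contributions

Say that students have *rank* $0$, and that a pointwise limit of functions of rank at most $k-1$ has rank at most $k$. For decision trees on $\mathbb R^d$, the rank is within one of the classical Baire class.

**Informal Theorem 1.1 (Rank determines sample complexity).** *Let $\mathcal G$ be countable, separate points, and be closed under Boolean operations. A Borel teacher is perfectly distillable into $\mathcal G$ if and only if its rank $k$ is finite. For $k\ge1$, its sample complexity is*
$$\Theta\!\left(\frac{\log(k/\delta)}{\epsilon}\right).$$

The constants are universal, and the lower bound applies to every individual teacher. The proof and its complements are organized as follows.

- **A distillation algorithm.** Truncating $k$ nested limits requires $k$ cutoffs, each depending on the previous ones. The direct method uses about $k/\epsilon$ samples. We reuse the same data for all cutoffs at only logarithmic cost; see Section 3.
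- **A matching lower bound.** Every teacher of rank $k$ contains an infinitely branching Boolean formula of depth $k-1$. A Baire category argument shows that this formula forces $\Omega(\log k)$ samples; see Section 4.
- **General student classes.** If students cannot be combined, linear dependence on $k$ can be necessary. Perfect distillation can also be arbitrarily slow; see Section 5.
- **Regression.** A bounded teacher is perfectly distillable into ReLU networks exactly when it is a uniform limit of functions of finite Baire class; see Section 6.

**Remark 1.2 (Countable inputs and countable classes).** Informal Theorem 1.8 of [Boi24] announces the $O(\log(1/\delta)/\epsilon)$ bound for countable *model classes*, whereas the theorem proved there assumes a countable *input space*. The proved theorem concerns teachers of rank at most $1$. Our results show that the version for countable classes fails for measurable algorithms, even with a single teacher.

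### 1.2 Related work

**Distillation with a known teacher.** The closest result is the countable-space theorem of [Boi24]. We know of no earlier characterization of perfect distillation on uncountable spaces. Le and Weber [LeW26] develop the computational side of the framework. Ben-David and Ben-David [BB11] study agnostic learning with a known labeling, and classify its dependence on $\epsilon$.

**Expectation maximization.** Distillation is an instance of the EMX problem of [BHM+19], in which one seeks a set of nearly maximal probability in a given family. That work characterizes learnability by monotone compression when the union of any two sets in the family lies in a third. This condition fails here: the agreement sets of the two constant students already cover the input space. The same work shows that learnability of the finite subsets of $\mathbb R$ is independent of ZFC. Hart [Har19] uses Baire category to rule out Borel learners for that family. We also work with Borel algorithms and use category, but obtain matching finite bounds.

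**Descriptive complexity.** Definability hierarchies have been used to measure how hard it is to recognize learnable problems [Ber13, RSS24]. Here the level in the hierarchy determines the sample size itself. We use Wadge's game (see [Kec95]) and the view of Borel sets as infinite circuits [Sip83]. Claim 4.7 is a simple form of Steel's retagging argument [Ste78]. The example in Section 5 is modeled on Katětov's iterated Fréchet filters (see [DS09]).

**Statistical tools.** Our generalization arguments build on sample compression [LW86] and stable compression [BHMZ20]. Lemma 4.3 adapts the PAC lower bound of [EHKV89].

### 1.3 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The $r$-fold iterate of a map $M$ is $M^r$. The error of a student is $\mathrm{error}_{f,\mathcal D}(g)=\mathbb P_{x\sim\mathcal D}[g(x)\ne f(x)]$.

## 2 Perfect distillation and rank

Throughout, $\mathcal X$ is a nonempty standard Borel space, such as $\mathbb R^d$ or $\{0,1\}^{\mathbb N}$. Models are Borel maps $\mathcal X\to\{0,1\}$, and the student class $\mathcal G=\{g_0,g_1,\dots\}$ is countable.

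**Definition 2.1 (Sample complexity).** An $n$-sample *distiller* for $f$ is a Borel map $\mathcal X^n\times[0,1]\to\mathcal G$, whose last argument is a uniform random seed. Let $n_{f,\mathcal G}(\epsilon,\delta)\in\mathbb N\cup\{\infty\}$ be the least $n$ for which some distiller, under every distribution $\mathcal D$, has error at most $\epsilon$ with probability at least $1-\delta$.

The distiller may depend arbitrarily on $f$. The sample complexity of a class of teachers is therefore the supremum over its members [Boi24, Lemma 5.11], and we consider one teacher at a time.

**Definition 2.2 (Rank).** Let $\mathcal G^{(0)}=\mathcal G$. Let $\mathcal G^{(j+1)}$ consist of the limits of everywhere convergent sequences in $\mathcal G^{(j)}$. The *rank* of $f$ is the least $k\in\mathbb N$ with $f\in\mathcal G^{(k)}$, or $\infty$ if there is none.

Call $\mathcal G$ a *separating algebra* if it is closed under AND, OR and NOT, and any two distinct inputs receive different labels from some student. Examples are finite decision trees on $\{0,1\}^{\mathbb N}$, threshold circuits on $\mathbb R^d$ with rational weights, and decision trees on $\mathbb R^d$ with tests $x_i\le q$ for rational $q$.

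**Remark 2.3 (Examples).** Take the last of these classes. Open sets have rank at most $1$, so by induction $\Sigma^0_k$ sets have rank at most $k$. Also, every tree has Baire class at most $1$. Thus rank and Baire class differ by at most one. In particular, a classifier $1(\mathrm{net}(x)>0)$ given by a continuous network has rank at most $1$.

Higher ranks come from unbounded quantification. The outcome of a $k$-round debate [ICA18] with arbitrary finite messages is
$$f(x)=1(\exists u_1\,\forall u_2\cdots:\ J_{u_1,\dots,u_k}(x)=1),\qquad J_{u_1,\dots,u_k}\in\mathcal G,$$
and it has rank at most $k$.

**Theorem 2.4 (Main theorem).** *There are universal constants $c,C>0$ such that the following holds. Let $\mathcal G$ be a countable separating algebra, let $f$ be Borel of rank $k$, and let $0<\epsilon,\delta\le 1/50$. If $1\le k<\infty$, then*
$$c\,\frac{\log(k/\delta)}{\epsilon}\ \le\ n_{f,\mathcal G}(\epsilon,\delta)\ \le\ C\,\frac{\log(k/\delta)}{\epsilon}.$$
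*If $k=0$ then $n_{f,\mathcal G}(\epsilon,\delta)=0$, and if $k=\infty$ then $n_{f,\mathcal G}(\epsilon,\delta)=\infty$.*

**Significance of this result.** The quantity $\log k$ occupies the place that VC dimension has in the optimal PAC bound. A countable separating algebra generates the Borel sets, so $\inf_g\mathrm{error}_{f,\mathcal D}(g)=0$ for every $\mathcal D$. Hence the theorem also determines the sample complexity of *agnostic* distillation into these classes.

**Remark 2.5 (Measurability).** Our lower bounds use only finitely supported distributions, and for these some regularity of the distiller must be assumed. Under the continuum hypothesis, [BHM+19] gives a non-Borel rule that finds a finite set of mass $1-\epsilon$ from boundedly many samples of any such distribution. One could then fit any teacher on that set.

## 3 Logarithmically many samples suffice

**Theorem 3.1.** *Let $\mathcal G$ be closed under AND and OR, and let $f$ have rank at most $k$, where $k\ge1$. For all $\epsilon,\delta\in(0,1)$,*
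$$n_{f,\mathcal G}(\epsilon,\delta)\le 8\,\lceil\log_2(6k/\delta)\rceil\,\lceil48/\epsilon\rceil .$$

### 3.1 From limits to cutoffs

Unrolling Definition 2.2 gives functions $f_\sigma$, indexed by sequences $\sigma\in\mathbb N^{\le k}$, such that
$$f_\emptyset=f,\qquad f_\sigma=\lim_{i\to\infty}f_{\sigma i}\ \text{ if }|\sigma|<k,\qquad f_\sigma\in\mathcal G\ \text{ if }|\sigma|=k.$$
Define the *modulus* $m_x(a)$ to be the least $b>a$ such that $f_{\sigma i}(x)=f_\sigma(x)$ for all $i\ge b$ and all $\sigma$ of length less than $k$ with entries at most $a$. It is finite, because there are finitely many such $\sigma$ and a convergent Boolean sequence is eventually constant. It is nondecreasing in $a$ and Borel in $x$.

Given cutoffs $0=b_0<b_1<\dots<b_K$, say that $x$ *clears step $t$* if $m_x(b_{t-1})\le b_t$. For $V=\{t_1<\dots<t_k\}\subseteq[K]$, let $f_V=f_{b_{t_1}\cdots b_{t_k}}\in\mathcal G$.

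**Observation 3.2.** *If $x$ clears every step in $V$, then $f_V(x)=f(x)$.*

*Proof.* For each $j\in[k]$, the entries of $\sigma=(b_{t_1},\dots,b_{t_{j-1}})$ are at most $b_{t_j-1}$, and $b_{t_j}\ge m_x(b_{t_j-1})$. So appending $b_{t_j}$ to $\sigma$ does not change the value at $x$. ∎

### 3.2 The algorithm

We choose $3k$ cutoffs, so that an input may miss a third of the steps and still be classified correctly. Each cutoff is an empirical median, computed at the previous cutoff and rounded up to a grid. Every grid point is determined by a small part of the data, which prevents overfitting from accumulating.

> **Algorithm 1.** Set $K=3k$ and $\ell=\lceil\log_2(2K/\delta)\rceil$.
>
> *Phase 1: choose the cutoffs.*
>
> 1. Draw $8\ell$ batches of $\lceil48/\epsilon\rceil$ samples. Let $M_j$ be the pointwise maximum of $m_x$ over batch $j$, and let $M_A=\max_{j\in A}M_j$.
> 2. Form the grid $\Gamma=\{M_A^r(0):A\subseteq[8\ell],\ 1\le|A|\le\ell,\ 0\le r\le K\}$.
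> 3. Set $b_0=0$. For $t=1,\dots,K$, let $q_t$ be the $4\ell$-th smallest of the numbers $M_j(b_{t-1})$. Let $b_t$ be the least point of $\Gamma$ that is at least $q_t$.
>
> *Phase 2: combine the truncations.*
>
> 4. Return
> $$\hat g=\bigvee_{U\subseteq[K],\,|U|=2k}\ \ \bigwedge_{V\subseteq U,\,|V|=k}f_V .$$

The key point is that rounding up never exhausts the grid.

**Lemma 3.3.** *For every sample, all of $b_1<\dots<b_K$ are defined.*

*Proof.* Suppose that $b_0,\dots,b_{t-1}$ are defined, where $t\le K$. For $s\in[t]$, the set $E_s=\{j:M_j(b_{s-1})\ge q_s\}$ contains more than half of the batches. So $\ell$ independent uniform draws from $[8\ell]$ miss it with probability at most $2^{-\ell}<1/K$. By a union bound, some $A$ with $|A|\le\ell$ meets all of $E_1,\dots,E_t$.

We show by induction on $s\le t$ that $b_s$ exists and $b_s\le M_A^s(0)$. This is clear for $s=0$. For the inductive step, monotonicity and $A\cap E_s\neq\emptyset$ give
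$$M_A^s(0)\ge M_A(b_{s-1})\ge q_s.$$
Since $M_A^s(0)\in\Gamma$, it is a candidate for $b_s$. Finally, $b_s\ge q_s>b_{s-1}$. ∎

**Lemma 3.4.** *With probability at least $1-\delta$, for every $t\in[K]$ the inputs that miss step $t$ have mass at most $\epsilon/3$.*

*Proof.* Call a pair $(a,b)$ *bad* if $\mathbb P_{x\sim\mathcal D}[m_x(a)>b]>\epsilon/3$. Call it *accepted* if $M_j(a)\le b$ for at least $4\ell$ batches. Each $(b_{t-1},b_t)$ is an accepted pair of grid points, so it suffices to show that no such pair is bad.

Fix $(A,r)$ and $(A',r')$ as in line 2, and condition on the at most $2\ell$ batches in $A\cup A'$. This fixes $a=M_A^r(0)$ and $b=M_{A'}^{r'}(0)$. If $(a,b)$ is bad, each remaining batch independently satisfies $M_j(a)\le b$ with probability at most $(1-\epsilon/3)^{48/\epsilon}\le e^{-16}$. Acceptance requires at least $2\ell$ of them to do so, which has probability at most $2^{8\ell}e^{-32\ell}$.

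A union bound over $(A,r)$ and $(A',r')$ gives failure probability at most
$$(K+1)^2\,2^{24\ell}e^{-32\ell}\le(2K)^2\,2^{-8\ell}\le\delta.\qquad∎$$

*Proof of Theorem 3.1.* The output lies in $\mathcal G$. It is computed from finitely many values of the moduli, so it is a Borel function of the sample.

Suppose that $x$ clears at least $2k$ steps. If $f(x)=1$, take $U$ to consist of cleared steps. Observation 3.2 gives $\hat g(x)=1$. If $f(x)=0$, note that every $U$ contains a set $V$ of $k$ cleared steps, so $\hat g(x)=0$.

Thus $\hat g$ errs only on inputs that miss more than $k$ steps. On the event of Lemma 3.4, a random input misses at most $K\epsilon/3=k\epsilon$ steps in expectation. Markov's inequality bounds the error by $\epsilon$. ∎

## 4 Logarithmically many samples are necessary

No fixed finite set of inputs can give a lower bound, since a single student fits the teacher on all of them. The hard inputs must depend on the distiller. The distiller's output in turn depends on these inputs, and it sees them to infinite precision. We resolve this circularity by constructing the inputs in stages.

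### 4.1 Two statistical lemmas

**Lemma 4.1 (Dependence on $\delta$).** *Suppose that for every distribution $\mu$ on $\mathcal G$ there is an $x$ with $\mathbb P_{g\sim\mu}[g(x)\ne f(x)]\ge1/3$. Then for $\epsilon\le1/4$,*
$$n_{f,\mathcal G}(\epsilon,\delta)\ge\frac{1}{4\epsilon}\ln\frac1{3\delta}.$$
*The hypothesis holds if $\mathcal G$ is closed under Boolean operations and $f\notin\mathcal G$.*

*Proof.* Fix $x_*\in\mathcal X$, and let $\mu$ be the law of the output on the sample $(x_*,\dots,x_*)$. Put mass $2\epsilon$ on the corresponding $x$ and the rest on $x_*$. The distiller fails with probability at least $(1-2\epsilon)^n/3\ge e^{-4\epsilon n}/3$.

If the hypothesis fails for some $\mu$, choose finitely many students of total weight at least $2/3$. Their weighted majority equals $f$ everywhere, so Boolean closure gives $f\in\mathcal G$. ∎

**Definition 4.2.** We say that $(f,\mathcal G)$ *hides $N$ pairs* if for every Borel map $\Psi:\mathcal X^N\to\mathbb N$ there are inputs $x_i^0,x_i^1$, for $i\in[N]$, with the following property. Let
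$$r=\max_{c\in\{0,1\}^N}\Psi(x_1^{c_1},\dots,x_N^{c_N}).$$
For each $g\in\{g_0,\dots,g_r\}$, there are at least $N/10$ indices $i$ such that $g$ disagrees with $f$ on $x_i^0$ or on $x_i^1$.

**Lemma 4.3.** *If $(f,\mathcal G)$ hides $N\ge1$ pairs, then $n_{f,\mathcal G}(\epsilon,\delta)>N/(10^4\epsilon)$ for all $\epsilon,\delta\le1/50$.*

*Proof.* Consider a distiller with $n\le N/(10^4\epsilon)$ samples, and fix $x_*\in\mathcal X$. For $\mathbf x\in\mathcal X^N$, a draw from $\mathcal D_{\mathbf x}$ selects each index $i\in[N]$ with probability $50\epsilon/N$ and returns $x_i$. With the remaining probability it returns $x_*$.

Let $\Psi(\mathbf x)$ be the least $r$ such that, under $\mathcal D_{\mathbf x}$, the output lies in $\{g_0,\dots,g_r\}$ with probability at least $9/10$. This map is Borel. Take $x_i^0,x_i^1$ and $r$ from Definition 4.2. Choose $c\in\{0,1\}^N$ uniformly, and run the distiller with $\mathbf x=(x_i^{c_i})_i$.

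The expected number of selected indices is at most $50\epsilon n\le N/200$. So with probability at least $4/5$, at most $N/20$ indices are selected and the output $\hat g$ lies in $\{g_0,\dots,g_r\}$. In that case $\hat g$ errs on a member of at least $N/20$ unselected pairs.

Condition on the selections, the selected bits of $c$, and the seed. This fixes $\hat g$, while the other bits remain independent and uniform. With probability at least $1/2$, therefore, $\hat g$ errs on $x_i^{c_i}$ for at least $N/40$ indices. Its error is then at least $50\epsilon/40>\epsilon$. Hence for some $c$ the distiller fails with probability at least $2/5$. ∎

To construct hidden pairs we use Baire category. Let $W$ be a Polish space and let $\Psi:W^N\to\mathbb N$ be Borel. A *box* is a product of $N$ nonempty open sets. Call it *settled* if $\Psi$ is constant on it outside a meager set. Every box inside a settled box is settled, with the same value.

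**Observation 4.4.**

(a) *Every box contains a settled box.*

(b) *Suppose that $U_1^{c_1}\times\dots\times U_N^{c_N}$ is settled with value $r_c$ for each $c\in\{0,1\}^N$. Then there are $w_i^0\in U_i^0$ and $w_i^1\in U_i^1$ such that $\Psi(w_1^{c_1},\dots,w_N^{c_N})=r_c$ for all $c$.*

*Proof.* For (a), some level set of $\Psi$ is nonmeager in the box. Being Borel, it has the Baire property, so it is comeager in a smaller box. For (b), each $c$ excludes only a meager subset of the nonempty open set $\prod_i(U_i^0\times U_i^1)\subseteq W^{2N}$. ∎

### 4.2 Every teacher of high rank contains a deep formula

Consider the tree $\mathbb N^{\le k}$, in which each internal node has infinitely many children. The leaves have height $0$ and the root has height $k$. Given bits at the leaves, label each internal node by the NOR of its children: it receives $1$ exactly when all its children receive $0$. Let $\phi_k:\{0,1\}^{\mathbb N^k}\to\{0,1\}$ return the label of the root.

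Say that $f$ *contains* $\phi_k$ if there is a Borel map $h:\{0,1\}^{\mathbb N^k}\to\mathcal X$ such that $f\circ h=\phi_k$ and, for every $g\in\mathcal G$, the function $g\circ h$ depends on finitely many leaves.

We use two standard theorems. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has Borel image and Borel inverse [Kec95, §15.A]. By Martin's theorem, if two players alternately play bits forever and the winning condition is Borel, then one of them has a winning strategy [Mar75].

**Lemma 4.5.** *If $\mathcal G$ is a countable separating algebra and $f$ has rank greater than $k$, then $f$ contains $\phi_k$.*

*Proof.* The map $x\mapsto(g_0(x),g_1(x),\dots)$ identifies $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Each student becomes a coordinate. Conversely, a continuous Boolean function on $\{0,1\}^{\mathbb N}$ depends on finitely many coordinates, so its restriction to $\mathcal X$ is a student.

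Play Wadge's game. Player I writes the bits of $y\in\{0,1\}^{\mathbb N^k}$ in a fixed order, and Player II writes the bits of $x\in\{0,1\}^{\mathbb N}$. Player II wins if $x\in\mathcal X$ and $f(x)=\phi_k(y)$. This condition is Borel.

A winning strategy for I would give a continuous map $x\mapsto y(x)$ with $f(x)=1-\phi_k(y(x))$ for all $x\in\mathcal X$. Each bit of $y(x)$ is a student. Each class $\mathcal G^{(j)}$ is closed under finite Boolean operations, and a countable NOR is a limit of finite ones. So labels at height $j$ have rank at most $j$, and $f$ has rank at most $k$, a contradiction.

Hence II has a winning strategy. It defines a continuous map $h:y\mapsto x$ with the required properties. ∎

### 4.3 A formula of depth $2^N+1$ hides $N$ pairs

**Lemma 4.6.** *If $f$ contains $\phi_k$ and $k\ge2^N+1$, then $(f,\mathcal G)$ hides $N$ pairs.*

*Proof.* Let $W$ be the set of labelings of all nodes of the tree that obey the NOR rule. It is a $G_\delta$ subset of $\{0,1\}^{\mathbb N^{\le k}}$, and hence Polish. For $w\in W$, let $\pi(w)$ be the image under $h$ of its leaf labels. Then $f(\pi(w))$ is the root label of $w$.

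A *condition* $p$ is a labeling of finitely many nodes in which no parent and child both receive $1$. Let $[p]$ be the set of its extensions in $W$. This set is nonempty. To see this, fill in the unlabeled nodes from the top down. Give a node $0$ if its parent has label $1$ or if $p$ gives $1$ to one of its children, and give it $1$ otherwise. Then all children of a node labeled $1$ are labeled $0$. Since $p$ is finite, all but finitely many children of an internal node labeled $0$ are labeled $1$.

The sets $[p]$ form a basis of $W$. Write $p\sim_j p'$ if the two conditions have the same restriction, domain included, to the nodes of height at most $j$.

**Claim 4.7.** *Let $j\ge1$. If $p\sim_j p'$ and $q$ is a condition extending $p$, then some condition $q'$ extending $p'$ satisfies $q\sim_{j-1}q'$.*

*Proof of the claim.* Let $q'$ equal $q$ at heights at most $j-1$, and equal $p'$ at heights at least $j$. It extends $p'$. At heights at most $j$ it is contained in $q$, and at heights at least $j$ it is contained in $p'$. Every parent–child pair lies in one of these two ranges, so $q'$ is a condition. ∎

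Now fix a Borel map $\Psi:\mathcal X^N\to\mathbb N$, and regard it as a map on $W^N$ through $\pi$. For each $i\in[N]$ we maintain two conditions $p_i^0,p_i^1$. Initially they label only the root, with $0$ and $1$ respectively. Thus $p_i^0\sim_{k-1}p_i^1$.

Process the vectors $c\in\{0,1\}^N$ one at a time. By Observation 4.4(a), extend $p_1^{c_1},\dots,p_N^{c_N}$ so that $\prod_i[p_i^{c_i}]$ is settled. Then extend each $p_i^{1-c_i}$ using Claim 4.7. Each vector costs one level of agreement. Since $k-1\ge2^N$, we finish with all $2^N$ boxes settled and with $p_i^0\sim_0p_i^1$ for every $i$.

Let $r$ be the largest settled value. The functions $g_0\circ\pi,\dots,g_r\circ\pi$ together depend on a finite set $\Lambda$ of leaves. In every condition, give the label $0$ to the unlabeled leaves of $\Lambda$. The results are still conditions, and $p_i^0,p_i^1$ now label all of $\Lambda$ identically.

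Choose $w_i^0,w_i^1$ by Observation 4.4(b), and let $x_i^0,x_i^1$ be their images under $\pi$. For every $i$, the teacher gives these two inputs different labels, while each of $g_0,\dots,g_r$ gives them the same label. ∎

*Proof of Theorem 2.4.* The case $k=0$ is immediate, and the upper bound is Theorem 3.1. For $k\ge1$, Lemma 4.1 gives the lower bound $\Omega(\log(1/\delta)/\epsilon)$, which suffices when $k\le3$. Lemmas 4.5, 4.6 and 4.3 give the lower bound $N/(10^4\epsilon)$ whenever $N\ge1$ and $k\ge2^N+2$. For finite $k\ge4$, take $N=\lfloor\log_2(k-2)\rfloor$ and average the two bounds. For $k=\infty$, let $N\to\infty$. ∎

**Remark 4.8 (An explicit undistillable teacher).** On $\{0,1\}^{\mathbb N}$, let $f$ read a prefix $1^k0$ and evaluate $\phi_k$ on the remaining bits, with $f(11\cdots)=0$. It contains every $\phi_k$. So it cannot be perfectly distilled into decision trees, although it has arbitrarily accurate trees under every distribution.

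## 5 Without Boolean closure, many more samples may be needed

### 5.1 The dependence on rank can be linear

On $\mathcal X=\mathbb N^{\mathbb N}$, let $\mathcal E_k$ consist of the students
$$e_{\mathbf b}(x)=1\big(x(b_{t-1})>b_t\text{ for some }t\in[k]\big),\qquad 0=b_0<b_1<\dots<b_k .$$
The zero function has rank at most $k$ over $\mathcal E_k$: send $b_k,b_{k-1},\dots,b_1$ to infinity in that order.

**Theorem 5.1.** *For every countable $\mathcal G$ and every $f$ of rank at most $k$, where $k\ge1$,*
$$n_{f,\mathcal G}(\epsilon,\delta)=O\!\left(\frac{k+\log(1/\delta)}{\epsilon}\right).$$
*For $f=0$, $\mathcal G=\mathcal E_k$ and $\epsilon,\delta\le1/50$, this is tight up to a universal constant.*

By Theorem 3.1, allowing ANDs and ORs of these same students reduces the dependence on $k$ exponentially.

*Proof of the upper bound.* We use the stable compression argument of [BHMZ20]. Draw $2k$ batches, each of size $B=\lceil(k\ln4+\ln(1/\delta))/(k\epsilon)\rceil$. Let $b_0=0$, let $b_t$ be the maximum of $m_x(b_{t-1})$ over the sample, and return $f_{b_1\cdots b_k}$. By Observation 3.2, this student is correct on the whole sample.

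Some $k$ batches contain points attaining all $k$ maxima, and running the rule on those batches alone gives the same student. For a fixed set of $k$ batches, the probability that their student has error above $\epsilon$ but is correct on the other batches is at most $e^{-\epsilon kB}$. So the failure probability is at most $4^ke^{-\epsilon kB}\le\delta$. ∎

The lower bound is proved in Appendix A.1.

### 5.2 Perfect distillation can be arbitrarily slow

**Theorem 5.2.** *For every sequence of positive integers $k_1\le k_2\le\cdots$, there is a countable class $\mathcal G$ into which the zero function is perfectly distillable, such that for all $j\ge6$,*
$$c\,2^jk_j\ \le\ n_{0,\mathcal G}(2^{-j},1/50)\ \le\ C\,2^jk_{j+8}.$$
*Here $c,C>0$ are universal.*

*Proof.* Let $\mathcal X=\mathbb N^{\mathbb N}\times[0,1)$. A student of *level* $j$ has the form $(x,u)\mapsto e(x)\vee1(u\in I)$, where $e\in\mathcal E_{k_j}$ and $I$ is a half-open dyadic interval of length $2^{-j}$. Let $\mathcal G$ contain the students of all levels.

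Given $\epsilon$ and $\delta$, take a level $j'$ with $2^{-j'}\le\epsilon\delta/4$. Choose $I$ uniformly at that level. By Markov's inequality, its mass exceeds $\epsilon/2$ with probability at most $\delta/2$. Choose $e$ by Theorem 5.1 with parameters $(\epsilon/2,\delta/2)$. This proves perfect distillability. For $\epsilon=2^{-j}$ and $\delta=1/50$, we may take $j'=j+8$.

Conversely, given a distribution $\mathcal D$ on $\mathbb N^{\mathbb N}$, run a distiller for $\mathcal G$ on $\mathcal D\times\mathrm{Unif}[0,1)$. A student with error at most $2^{-j}$ must have level at least $j$. Dropping its interval and keeping its first $k_j$ cutoffs gives a member of $\mathcal E_{k_j}$ with no larger error. So the lower bound of Theorem 5.1 applies. ∎

## 6 Extensions and future directions

**Regression.** Let the students be ReLU networks on $\mathbb R^d$ with rational weights and outputs clipped to $[0,1]$. Measure error by $\mathbb E_{\mathcal D}[(g-f)^2]$, an extension proposed in [Boi24, Section 6].

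**Theorem 6.1.** *A Borel teacher $f:\mathbb R^d\to[0,1]$ is perfectly distillable into these networks if and only if it is a uniform limit of functions of finite Baire class.*

The proof is in Appendix A.2.

**Real thresholds.** Restricting decision trees to rational thresholds is not the source of our lower bounds. A tree with real thresholds is the pointwise limit, as $i\to\infty$, of the trees obtained by rounding its thresholds up to multiples of $1/i$. Choose $i$ as the largest convergence time among $\lceil\ln(1/\delta)/\epsilon\rceil$ fresh samples. This converts a Borel $(\epsilon,\delta)$-distiller with real thresholds into a $(2\epsilon,2\delta)$-distiller with rational ones.

**Open directions.**

- *Arbitrary countable classes.* Section 5 shows that rank alone does not determine the sample complexity without Boolean closure. Is there an approximate notion of rank that at least characterizes perfect distillability?
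- *Student size and running time.* Our results are statistical. Algorithm 1 uses the teacher's moduli, which need not be computable, and combines $\binom{3k}{k}$ truncations. How does the sample complexity change if only $\mathrm{poly}(k)$ truncations may be combined?

## A Deferred proofs

### A.1 The lower bound in Theorem 5.1

The hypothesis of Lemma 4.1 holds by taking $x(0)$ large, and this handles $k=1$. For $k\ge2$, by Lemma 4.3 it remains to show that $(0,\mathcal E_k)$ hides $N=\lfloor k/2\rfloor$ pairs. We again settle $2^N$ boxes, but now their order matters.

**Lemma A.1.** *There is a complete binary decision tree of depth $N$, querying each of $N$ variables once on each path, in which every ancestor-closed set of at least $N$ internal nodes queries at least $N/10$ distinct variables.*

*Proof.* From the top down, give each node a uniformly random variable not used by its ancestors. It suffices to consider ancestor-closed sets $R$ of exactly $N$ nodes, of which there are at most $4^N$.

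Fix $R$ and a set $E$ of fewer than $N/10$ variables. Reveal the variables of $R$ from the top down. If all variables so far lie in $E$, a node with $a$ ancestors receives a variable in $E$ with probability $(|E|-a)/(N-a)<1/10$. A union bound over $R$ and $E$ gives failure probability at most $4^N2^N10^{-N}<1$. ∎

List $\{0,1\}^N$ as $c^1,\dots,c^T$, with $T=2^N$, in the left-to-right order of the leaves of this tree. Fix a Borel map $\Psi$.

**Constructing the pairs.** We maintain finite strings $p_i^0,p_i^1$ over $\mathbb N$, initially empty. Each specifies a basic open subset of $\mathbb N^{\mathbb N}$. Set $L_0=0$. In round $s\in[T]$, call the strings $p_i^{c_i^s}$ *active*, and do the following.

1. Pad each active string to length $L_{s-1}$, using entries equal to $L_{s-1}$.
2. Extend the active strings to a common length $L_s>L_{s-1}$ so that their box is settled.

Let $r$ be the largest settled value. Choose $L_{T+1}>L_T$ larger than every cutoff of $g_0,\dots,g_r$. Pad all strings to length $L_{T+1}$ with entries equal to $L_{T+1}$. Extend them to inputs $x_i^0,x_i^1$ by Observation 4.4(b).

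For $s\le T+1$, call $[L_{s-1},L_s)$ *window $s$*. The construction has the following property.

> $(*)$ Let $a<b$ lie in windows $s\le s'$. If a string is inactive in every round in $\{s,\dots,s'\}\cap[T]$, then its extension $x$ satisfies $x(a)>b$.

Indeed, position $a$ is filled by padding, either in a round after $s'$ or at the end. Its value is therefore at least $L_{s'}>b$.

**Every relevant student errs on many pairs.** Let $e_{\mathbf b}\in\{g_0,\dots,g_r\}$. Let $s_t$ be the window containing $b_t$, and let $I_t=\{s_{t-1},\dots,s_t\}\cap[T]$. If $c_i^s$ is constant over $s\in I_t$, then one string of pair $i$ is inactive throughout $I_t$. By $(*)$, the student errs on its extension. In particular, if some $I_t$ has at most one element, the student errs on a member of every pair.

Otherwise, view $I_t$ as an interval of leaves, and let $v_t$ be their lowest common ancestor. Then $I_t$ contains the last leaf of the left subtree of $v_t$ and the first leaf of its right subtree. Two of the intervals share at most one leaf, so $v_1,\dots,v_k$ are distinct.

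Their proper ancestors form an ancestor-closed set. It has at least $\lceil(k-1)/2\rceil=N$ nodes, because at least $k-1$ of the $v_t$ have a parent and at most two share one. By Lemma A.1, these ancestors query at least $N/10$ variables. Each such variable is constant on some $I_t$, so the student errs on a member of the corresponding pair. ∎

### A.2 Proof of Theorem 6.1

**Sufficiency.** Fix $\gamma\in(0,1)$, and let $u$ have finite Baire class with $\|f-u\|_\infty\le\gamma$. By clipping, we may assume that $u$ and all its approximants take values in $[0,1]$. Every continuous $[0,1]$-valued function is a pointwise limit of students. So $u$ is a $k$-fold limit of students for some finite $k$.

Run Algorithm 1 for $u$ with accuracy parameter $\gamma$, making two changes. Define the modulus by $|u_{\sigma i}(x)-u_\sigma(x)|\le\gamma/k$, and replace OR and AND by maximum and minimum. The student class is closed under these operations.

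Observation 3.2 becomes $|u_V(x)-u(x)|\le\gamma$. If $x$ clears $2k$ steps, the two cases in the proof of Theorem 3.1 give $\hat g(x)\ge u(x)-\gamma$ and $\hat g(x)\le u(x)+\gamma$. With probability at least $1-\delta$, the remaining inputs have mass at most $\gamma$. The squared error against $f$ is then at most $4\gamma^2+\gamma$, which can be made arbitrarily small.

**Necessity.** Fix an integer $q\ge1$. For $0\le j<q$, let
$$\mathcal X_j=\{f\le j/q\}\cup\{f\ge(j+1)/q\},$$
and let $f_j:\mathcal X_j\to\{0,1\}$ indicate the second set. For distributions on $\mathcal X_j$, thresholding a student at $(j+\tfrac12)/q$ turns squared error $\epsilon/(4q^2)$ into classification error at most $\epsilon$. Networks thresholded at rationals generate a countable separating algebra on $\mathcal X_j$. By Theorem 2.4, $f_j$ has finite rank over this algebra.

Replace every limit in a representation of $f_j$ by a limit superior. This extends $f_j$ to a Boolean function $\bar f_j$ on $\mathbb R^d$ of finite Baire class, since a limit superior is an iterated limit of finite maxima. If $\mathcal X_j$ is empty, take $\bar f_j=0$.

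If $j/q\le f(x)\le(j+1)/q$, then $\bar f_i(x)=1$ for $i<j$ and $\bar f_i(x)=0$ for $i>j$. So $\frac1q\sum_i\bar f_i$ has finite Baire class and is uniformly within $1/q$ of $f$. ∎
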